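# Entropic Message Error Bounds and Two-Sided Convergence Conditions for Loopy Belief Propagation

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy Belief Propagation (LBP) often converges on models whose potentials are far too strong for the known guarantees. Most of these guarantees, including the message-error bound of Shi, Schonfeld and Tuninetti, measure errors and potentials by their extreme values. They can miss the convergence threshold by an arbitrarily large factor. In this paper, we sharpen that bound so that it also depends on the average incoming error. We then prove that average errors, measured by Rényi divergences, obey a linear recursion governed by the hypercontractivity of the fixed-point beliefs. This gives distance bounds on beliefs, and convergence conditions that come with converses, for arbitrary finite alphabets and node potentials. On regular graphs with common potentials of any strength, our sufficient and necessary conditions differ by the factor $1+\log(1/\delta)/(1-\delta)$, where $\delta$ is the least ratio of a pairwise belief to the product of its marginals. On arbitrary graphs whose squared interaction strengths sum to at most $\eta\le 1/16$ at each node, they differ by the factor $2+6\eta$. We finally show that the first factor, and the constant $2$ in the second, are optimal for these conditions.

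## 1. Introduction

The sum-product algorithm computes exact marginals on trees. On graphs with cycles it is run as an iteration, called loopy belief propagation (LBP), which may converge, oscillate, or depend on its starting point. One therefore wants to know how far the messages can stray from a fixed point, and when they must return to it.

Tatikonda and Jordan (2002) showed that LBP converges when the computation tree has a unique Gibbs measure, which can be tested by Dobrushin's condition. Heskes (2004) studied uniqueness of fixed points through the Bethe free energy, a line continued by Watanabe and Fukumizu (2011) and Leisenberger et al. (2024). Ihler et al. (2005) and Mooij and Kappen (2007) used the contraction of the dynamic range of an error, which goes back to Birkhoff (1957). Shi et al. (2010) bounded the largest and smallest multiplicative errors of a normalized message. They deduced distance bounds and convergence conditions, and pointed out the lack of general necessary conditions.

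The contraction conditions are sharp for attractive binary models without local evidence. Exact thresholds on regular trees are known for a few other families, such as the ferromagnetic and antiferromagnetic Potts models (Häggström, 1996; Wu et al., 2026). For general potentials, the contraction conditions and Dobrushin's condition can be too strict by unbounded factors. Local stability of a fixed point, studied by Mooij and Kappen (2005), can be too lenient by an unbounded factor. We know of no earlier pair of sufficient and necessary conditions, for given potentials, whose gap is bounded independently of the alphabet.

Our main tool is the hypercontractivity of a joint distribution (Bonami, 1970; Beckner, 1975; Ahlswede and Gács, 1976). Galanis et al. (2015) related fixed points on regular trees to the critical points of an induced matrix norm, and the converse in our Theorem 9 uses their observation. That norm describes the best fixed point and does not by itself exclude others. We show that a definite margin in its exponent excludes every other fixed point and every oscillation, and we find the smallest such margin.

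Section 2 presents the message-error bounds. Section 3 turns them into distance bounds and sufficient conditions for convergence. Section 4 gives a two-sided condition on arbitrary graphs. Section 5 treats uniform graphs, proves that the constants are optimal, and works through examples. Section 6 concludes.

## 2. Propagation of Message Errors

### 2.1 Loopy Belief Propagation Updates

Let $\mathbb G=(\mathbb V,\mathbb E)$ be a finite graph, let $\Gamma_t$ be the set of neighbors of $t$, and let
$$p(X)\propto\prod_{(s,t)\in\mathbb E}\psi_{ts}(x_t,x_s)\prod_{s\in\mathbb V}\psi_s(x_s).$$
All alphabets are finite, and all potentials and messages are positive. Synchronous LBP updates messages, normalized to sum to one, by
$$\hat m^{i+1}_{ts}(x_s)\propto\sum_{x_t}\psi_{ts}(x_t,x_s)\psi_t(x_t)\prod_{u\in\Gamma_t\setminus s}\hat m^i_{ut}(x_t).$$
Its beliefs are $\hat B^i_t\propto\psi_t\prod_{u\in\Gamma_t}\hat m^i_{ut}$.

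A fixed point exists by Brouwer's theorem. We choose any one, $m$, as the reference, and write
$$M_{ts}\propto\psi_t\prod_{u\in\Gamma_t\setminus s}m_{ut},\qquad B_t\propto M_{ts}m_{st},\qquad B_{ts}\propto\psi_{ts}M_{ts}M_{st}.$$
We call LBP *globally convergent* if $\hat m^i\to m$ from every initialization.

### 2.2 Approach and Contributions

A dynamic range is large as soon as an error is large at one label, however improbable that label is. We instead weight labels by their beliefs. The main difficulty is normalization: conflicting incoming errors have a small product, and normalizing that product magnifies whatever remains. Our results are the following.

1. We sharpen the error bound of Shi et al. (2010, Theorem 1) and propagate the average error on which the sharper bound depends (Theorems 3 and 4).
2. We derive distance bounds and sufficient conditions for convergence (Section 3).
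3. We prove converses and show that the remaining gaps are optimal (Theorems 8–10).

### 2.3 Message-Error Measures

The message error and the incoming error product are
$$e^i_{ts}=\hat m^i_{ts}/m_{ts},\qquad E^i_{ts}=\prod_{u\in\Gamma_t\setminus s}e^i_{ut}.$$
The *dynamic range* of a positive function is $d(f)=\sqrt{\max f/\min f}$.

For a function $f$ of one variable, the mean $\langle f\rangle$ and the norms $\|f\|_p$ are taken under the reference belief of that variable. A *density* is a nonnegative function of mean one. We write $\bar f=f/\langle f\rangle$, and define the *Rényi error measure* of order $p>1$ by
$$R_p(f)=\frac{p}{p-1}\log\|\bar f\|_p .$$
It is nondecreasing in $p$ (van Erven and Harremoës, 2014). Its limit as $p\to\infty$ is the maximum error $\log\max\bar f$. Its limit as $p\to1$ is the Kullback–Leibler divergence $H(\bar f)=\langle\bar f\log\bar f\rangle$. Pinsker's inequality states that $H(\bar f)\ge\frac12\|\bar f-1\|_1^2$.

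Put $k_{ts}=B_{ts}/(B_tB_s)$, and let
$$(P_{ts}g)(x_s)=\sum_{x_t}k_{ts}(x_t,x_s)g(x_t)B_t(x_t).$$
This is conditional expectation under $B_{ts}$, so it preserves means. The conditional law of $x_t$ given $x_s$ is proportional to $\psi_{ts}M_{ts}$. Hence the LBP update is exactly
$$\bar e^{\,i+1}_{ts}=P_{ts}\bar E^i_{ts}.\tag{1}$$

### 2.4 Strength of Potential Functions

#### 2.4.1 Strengths Based on Extreme Values

Shi et al. (2010) use $d(\psi_{ts})$ and $d(\psi_{t\star})$, where $\psi_{t\star}=\sum_{x_s}\psi_{ts}(\cdot,x_s)$. Mooij and Kappen (2007) use $N_{ts}=\tanh(\frac14\log C_{ts})$, where
$$C_{ts}=\max_{x,x',y,y'}\frac{\psi_{ts}(x,y)\psi_{ts}(x',y')}{\psi_{ts}(x,y')\psi_{ts}(x',y)}\le d(\psi_{ts})^4.$$
Since $k_{ts}\propto\psi_{ts}/(m_{ts}m_{st})$, the kernel $k_{ts}$ has the same cross ratios as $\psi_{ts}$. Birkhoff's inequality therefore gives
$$\log d(P_{ts}g)\le N_{ts}\log d(g).\tag{2}$$

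We shall also use
$$\epsilon_{ts}=\max|k_{ts}-1|,\qquad \delta_{ts}=\min k_{ts},\qquad L_{ts}=L(\delta_{ts}),\qquad L(\delta)=\frac{\log(1/\delta)}{1-\delta},$$
with $L(1)=1$. The function $L$ is decreasing. By (1), $\delta_{ts}\le\bar e^{\,i}_{ts}\le1+\epsilon_{ts}$ for $i\ge1$.

Averaging the cross-ratio inequality over $x'$ and $y'$ gives $1/C_{ts}\le k_{ts}\le C_{ts}$. In particular, $1\le L_{ts}\le1+4\log d(\psi_{ts})$.

#### 2.4.2 Hypercontractive Strength

**Definition 1.** For $\theta>0$, the *defect* of an edge is
$$c_{ts}(\theta)=\log\max_{f,g}\frac{\mathbf E_{B_{ts}}[f(x_s)g(x_t)]}{\|f\|_{1+\theta}\,\|g\|_{1+\theta}},$$
where $f,g$ are nonnegative and nonzero. The *hypercontractive strength* is $\theta^*_{ts}=\inf\{\theta>0:c_{ts}(\theta)=0\}$.

The defect is nonnegative and nonincreasing in $\theta$. By the equality case of Hölder's inequality, a maximizing pair satisfies
$$f\propto(P_{ts}g)^{1/\theta},\qquad g\propto(P_{st}f)^{1/\theta}.\tag{3}$$
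Both functions are thus positive, and both are nonconstant if $c_{ts}(\theta)>0$.

**Lemma 2 (Estimates of the Strength).**

(a) $\theta^*_{ts}\le N_{ts}$.

(b) Let $\bar\epsilon_{ts}$ be the largest mean of a row or column of $|k_{ts}-1|$. For $T>e$ put
$$\chi=\frac12\left(\sqrt{2T\bar\epsilon_{ts}}+\sqrt{\frac{\epsilon_{ts}}{\log T-1}}\right)^2.$$
If $\chi<1$, then $\theta^*_{ts}\le\chi/(1-\chi)$.

Proofs not given in the text are in Appendix A. Part (a) applies Birkhoff's inequality to a matrix norm, as in Gautier et al. (2021).

### 2.5 Upper and Lower Bounds on Message Errors

Theorem 1 of Shi et al. (2010) states that $1/\Delta_1\le e^{i+1}_{ts}\le\Delta_1$, where
$$\Delta_1=\left(\frac{d(\psi_{ts})d(\psi_{t\star})d(E^i_{ts})+1}{d(\psi_{ts})d(\psi_{t\star})+d(E^i_{ts})}\right)^2.$$
Let $\tau^i_{ts}$ be the total variation distance between the distributions $Q\propto\psi_{t\star}M_{ts}$ and $\hat Q\propto QE^i_{ts}$. Put
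$$\rho=\max_{x_s}d\big(\psi_{ts}(\cdot,x_s)/\psi_{t\star}\big),\qquad \alpha=\rho^2-1,\qquad\beta=d(E^i_{ts})^2-1.$$

**Theorem 3 (Maximum-Error Bound).** We have $1/\Delta\le e^{i+1}_{ts}\le\Delta$, where
$$\Delta=1+\max_{0\le v\le1}\frac{\alpha}{1+\alpha v}\min\left\{\tau^i_{ts},\frac{\beta v(1-v)}{1+\beta v}\right\}\le\min\{\Delta_1,\;1+\alpha\tau^i_{ts}\}.$$
No smaller bound follows from upper bounds on $\rho$, $d(E^i_{ts})$ and $\tau^i_{ts}$ alone.

Unlike $\Delta_1$, this bound tends to one when the average incoming error vanishes, even if $d(E^i_{ts})$ is unbounded. The next theorem controls that average through all iterations.

Choose a number $\theta_{ts}=\theta_{st}>0$ for each edge, and set
$$a_{ts}=\frac{\theta_{ts}}{1+\theta_{ts}},\qquad\sigma_t=\sum_{u\in\Gamma_t}a_{ut},\qquad\sigma_{ts}=\sigma_t-a_{st},\qquad R^i_{ts}=R_{1/a_{ts}}(e^i_{ts}).$$

**Theorem 4 (Rényi Error Bound).** Suppose that $\sigma_t<1$ at every node. For $i\ge1$,
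$$R^{i+1}_{ts}\le(1+\theta_{ts})\,c_{ts}(\theta_{ts})+\theta_{ts}X^i_{ts},\qquad X^i_{ts}=\frac1{1-\sigma_{ts}}\sum_{u\in\Gamma_t\setminus s}L_{ut}R^i_{ut}.\tag{4}$$
Moreover,
$$\tau^i_{ts}\le(1+\epsilon_{ts})\sqrt{2X^i_{ts}},\qquad \mathrm{KL}(\hat B^i_t\,\|\,B_t)\le\frac1{1-\sigma_t}\sum_{u\in\Gamma_t}L_{ut}R^i_{ut}.\tag{5}$$

The theorem applies to every model, because the $\theta_{ts}$ may be taken small at the price of a positive defect. The factor $L_{ut}$ is the cost of normalization. Theorem 10 will show that it cannot be replaced by a smaller function of $\delta_{ut}$.

## 3. Distance Bounds on Beliefs

We now iterate Theorem 4. Positive defects give distance bounds that hold whether or not LBP converges. Zero defects give convergence. Write $L_{\max}=\max L_{ts}$.

### 3.1 Uniform Distance Bound

**Corollary 5 (Uniform Distance Bound).** Let all degrees be at most $D$, let $\theta=1/(2(1+L_{\max})D)$, and let $c=\max c_{ts}(\theta)$. From every initialization,
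$$\limsup_{i\to\infty}\mathrm{KL}(\hat B^i_s\,\|\,B_s)\le4DL_{\max}\,c.$$
In particular, this bounds the divergence of any other fixed-point belief from $B_s$.

*Proof.* Use this $\theta$ on every edge. Then $\sigma_t\le D\theta\le\frac14$, and (4) gives $\max R^{i+1}\le\frac54c+\frac12\max R^i$. Hence $\limsup\max R^i\le\frac52c$, and (5) finishes the proof. ∎

**Theorem 6 (Uniform Convergence Condition).** LBP is globally convergent, at a geometric rate, if
$$\max_{s,\;p\in\Gamma_s}\ \sum_{t\in\Gamma_s\setminus p}\theta^*_{ts}<\frac1{1+L_{\max}}.$$

*Proof.* Choose $\theta_{ts}>\theta^*_{ts}$ so that the corresponding maximum $\Theta$ still satisfies the inequality. All defects vanish, and $\sigma_{ts}\le\Theta<\frac12$. A node of degree at least two has $\sigma_t\le2\Theta<1$, and a leaf has $\sigma_t<1$ trivially. Summing (4) over directed edges gives
$$\sum R^{i+1}_{ts}\le\frac{L_{\max}\Theta}{1-\Theta}\sum R^i_{ts},$$
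and the factor is less than one. By (5) and Theorem 3, all errors tend to one geometrically. ∎

### 3.2 Non-Uniform Distance Bound

Define a matrix on directed edges by $W_{ts,ut}=\theta_{ts}L_{ut}/(1-\sigma_{ts})$ for $u\in\Gamma_t\setminus s$, with all other entries zero. Put $b_{ts}=(1+\theta_{ts})c_{ts}(\theta_{ts})$ and $h_{ts}=\log(1+\epsilon_{ts})$.

**Corollary 7 (Non-Uniform Distance Bound).** If $\sigma_t<1$ at every node, then entrywise
$$R^n\le W^{n-1}h+\sum_{j=0}^{n-2}W^jb\qquad(n\ge1).$$
Substitution in (5) and Theorem 3 bounds the beliefs and the maximum message errors. If $b=0$ and $W$ has spectral radius less than one, LBP is globally convergent.

*Proof.* We have $R^1\le h$, and (4) reads $R^{i+1}\le b+WR^i$. ∎

## 4. Convergence on General Graphs

The preceding conditions treat edges separately. A converse on an arbitrary graph must also account for edges that act on different features of a variable, or that cancel around cycles. We therefore define
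$$\kappa=\sup\frac{\sum_s\sum_{t\in\Gamma_s}\mathrm{Cov}_{B_{ts}}\big(f_s(x_s),g_t(x_t)\big)}{\sum_s\big(H(f_s)+H(g_s)\big)},\qquad \eta=\max_s\sum_{t\in\Gamma_s}\epsilon_{ts}^2.$$
The supremum is over families of positive densities that are not all equal to one. The use of two families resembles the energy of Marcus and Westervelt (1989) for parallel neural dynamics.

Let $\kappa'\le\kappa$ be the same supremum with $H(f)$ replaced by the symmetrized divergence $S(f)=\langle(f-1)\log f\rangle$.

**Theorem 8 (Two-Sided Condition for General Graphs).** Suppose that $\eta\le1/16$.

(a) If $\kappa\le\frac12$, LBP is globally convergent. If $\kappa<\frac12$, then
$$\sum_{ts}\|\bar e^{\,i}_{ts}-1\|_\infty^2=O(\lambda^i),\qquad\lambda=\max\left\{\frac\kappa{1-\kappa},\frac12\right\}.$$

(b) If $\kappa>1+3\eta$, LBP has a second fixed point or an orbit of period two.

(c) LBP is also globally convergent if $2\kappa'<1-\frac52\eta$. This holds whenever the adjacency matrix with weights $N_{ts}$ has largest eigenvalue below $1-3\eta$.

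These statements concern the given graph and the given node potentials. Since $\kappa$ scales linearly with the interactions $k_{ts}-1$, parts (a) and (b) locate the threshold within a factor $2+6\eta$ in interaction strength.

At degree $D$, the hypothesis on $\eta$ allows interactions of order $D^{-1/2}$, whereas the dynamic-range conditions require order $D^{-1}$. On regular graphs with equal strengths, part (c) recovers the Mooij–Kappen threshold up to a relative error $O(\eta+1/D)$.

As an illustration, take the complete bipartite graph $K_{D,D}$ with spins $\pm1$ and constant node potentials. Let $\psi_{ts}=1+\epsilon\,\xi_{ts}x_tx_s$, where $\xi$ is a Hadamard matrix. Pinsker's inequality gives $\kappa\le\epsilon\sqrt D$, so LBP converges for $\epsilon\le1/(4\sqrt D)$. On the computation tree the signs can be removed by flipping spins. Every condition that implies Gibbs uniqueness on that tree therefore fails once $\epsilon>1/(D-1)$.

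## 5. Fixed Points and Thresholds for Uniform Graphs

A model is *uniform* if the graph is $D$-regular with $D\ge2$, all edges carry the same symmetric potential, and all nodes carry the same potential. We choose a reference fixed point whose messages are all equal, which exists by Brouwer's theorem, and drop the edge subscripts.

### 5.1 Fixed Points and Oscillations

For uniform models, the converse needs no restriction on the strength of the potential.

**Theorem 9 (Two-Sided Condition for Uniform Graphs).** For a uniform model, LBP is globally convergent if
$$(D-1)\theta^*<\frac1{1+L(\delta)}.$$
It has a second fixed point or an orbit of period two if $(D-1)\theta^*>1$.

*Proof.* The first claim is Theorem 6. For the second, $c(\theta)>0$ at $\theta=1/(D-1)$. By (3), there are nonconstant positive functions with $f\propto(Pg)^{D-1}$ and $g\propto(Pf)^{D-1}$. Start with every error proportional to $Pg$. By (1), the errors alternate between the nonconstant functions $Pg$ and $Pf$, up to scale. ∎

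**Theorem 10 (Optimality of the Constants).**

(a) For every $\delta\in(0,1)$ and $\gamma>1/(1+L(\delta))$, some uniform model with $\min k\ge\delta$ and $(D-1)\theta^*\le\gamma$ is not globally convergent.

(b) For every $\gamma>\frac12$, there are uniform models with $\kappa\le\gamma$ and arbitrarily small $\eta$ that are not globally convergent.

(c) There are globally convergent uniform models with $\kappa\ge1$, with $\eta$ arbitrarily small, and with $(D-1)\theta^*$ arbitrarily close to one.

### 5.2 Comparison with Earlier Conditions

Both examples below have constant node potentials.

**Truncated smoothness potentials.** On the alphabet $\mathbb Z_q$, let $\psi(x,y)=1+w\phi(x-y)$. Here $\phi$ is a fixed even function of finite support, with $\phi(0)=1>\phi(j)\ge0$ for $j\ne0$. Let $w=\beta(\log q)/D$, where $q\to\infty$ and $D/\log q\to\infty$.

Then $\epsilon\sim w$, $\bar\epsilon=O(w/q)$ and $\delta\to1$. Lemma 2(b) with $T=q/\log^2q$ gives $D\theta^*\le\beta/2+o(1)$. Thus LBP is globally convergent for every fixed $\beta<1$ once $q$ is large.

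This threshold is exact. Suppose that all the distributions $\bar E_{ts}B_t$ give mass at least $1-\xi$ to the label $0$. Up to a common factor, the next error products are at least $q^{\beta(1-\xi)-o(1)}$ at $0$, and at most $q^{\beta(\phi(x)+\xi)}$ at $x\neq0$. For $\beta>1$ and small $\xi$, the property is therefore preserved.

By comparison, $N=w/(2+w)$, so the dynamic-range conditions require $\beta=O(1/\log q)$. The reference fixed point is locally stable for every fixed $\beta$. Dobrushin's condition has the right order for this family, but not for the next.

**Words of $n$ bits.** On $\{\pm1\}^n$, let $\psi(x,y)=\exp(J\sum_jx_jy_j)$, with $J=\beta/D$ and $n=o(D)$. The Bonami–Beckner theorem states that $\theta^*=\tanh J$ for every $n$. Also $\delta=(1-\tanh J)^n\to1$. For large $D$, we obtain convergence when $\beta<\frac12$ and failure when $\beta>1$.

Here $N=\tanh(nJ)$, so the dynamic-range conditions require $\beta=O(1/n)$. Dobrushin's total variation condition requires $\beta=O(n^{-1/2})$. Theorem 6 continues to apply if each edge permutes the words arbitrarily at both ends, which destroys the product structure but preserves $\theta^*$ and $\delta$.

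## 6. Conclusion

We sharpened the maximum-error bound for sum-product messages and propagated the average errors on which the sharper bound depends. This gave distance bounds for all positive pairwise models. It also gave convergence conditions that are necessary up to optimal factors, on uniform graphs and on arbitrary graphs with $\eta\le1/16$.

The results have three limitations. They refer to the beliefs at one fixed point. The constants $\theta^*$ and $\kappa$ may be expensive to compute exactly, so in practice one uses estimates such as Lemma 2. Finally, Theorem 6 loses a factor of at least two where the Mooij–Kappen condition is already sharp, so the two conditions should be used together. A two-sided condition for non-uniform models with strong interactions remains open.

## Appendix A. Detailed Proofs

### Proof of Lemma 2

We omit edge subscripts.

(a) Suppose that $c(\theta)>0$. By (2) and (3), the nonconstant maximizers satisfy $\theta\log d(f)\le N\log d(g)$ and $\theta\log d(g)\le N\log d(f)$. Hence $\theta\le N$.

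(b) Let $f,g$ be densities. Write $f-1=f_1+f_2$ with $f_2=(f-1)\mathbf 1\{f>T\}$, and split $g$ in the same way. The function $y\log y-y+1$ is at least $(y-1)^2/(2T)$ for $y\le T$, and at least $(y-1)(\log T-1)$ for $y>T$. Since also $\|f_2\|_1\le1$,
$$\|f_1\|_2^2\le2TH(f),\qquad\|f_2\|_1^2\le\frac{H(f)}{\log T-1}.$$

The covariance of $f$ and $g$ is the bilinear form with kernel $k-1$, evaluated at $f-1$ and $g-1$. This form has norm at most $\bar\epsilon$ on $L^2\times L^2$, by Schur's test. Its norm is at most $\sqrt{\epsilon\bar\epsilon}$ on $L^1\times L^2$ and $L^2\times L^1$, and at most $\epsilon$ on $L^1\times L^1$. Consequently,
$$\mathrm{Cov}(f,g)\le\big(\sqrt{\bar\epsilon}\|f_1\|_2+\sqrt\epsilon\|f_2\|_1\big)\big(\sqrt{\bar\epsilon}\|g_1\|_2+\sqrt\epsilon\|g_2\|_1\big)\le\chi\big(H(f)+H(g)\big).$$
If $\theta/(1+\theta)\ge\chi$, then $\log\|f\|_{1+\theta}\ge\chi H(f)$. Hence $\mathbf E[fg]=1+\mathrm{Cov}(f,g)\le\|f\|_{1+\theta}\|g\|_{1+\theta}$. ∎

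### Proof of Theorem 3

Fix $x_s$ and let $\phi=\psi_{ts}(\cdot,x_s)/\psi_{t\star}$. Then $e^{i+1}_{ts}(x_s)=\mathbf E_{\hat Q}\phi/\mathbf E_Q\phi$. Rescale $\phi$ to take values in $[1,1+\alpha]$.

As in Ihler et al. (2005), this ratio of linear forms is largest at a vertex $\phi=1+\alpha\mathbf 1_A$. With $v=Q(A)$, its value there is
$$1+\frac{\alpha(\hat Q(A)-v)}{1+\alpha v}.$$
We have $\hat Q(A)-v\le\tau^i_{ts}$ and $\hat Q(A)\le(1+\beta)v/(1+\beta v)$. These give the upper bound. Exchanging $Q$ and $\hat Q$ gives the lower bound.

Clearly $\Delta\le1+\alpha\tau^i_{ts}$. With $d=d(E^i_{ts})$ and $o=v/(1-v)$, dropping $\tau^i_{ts}$ gives
$$\Delta\le1+\sup_{o>0}\frac{\alpha\beta\,o}{(1+\rho^2o)(1+d^2o)}=1+\frac{\alpha\beta}{(\rho+d)^2}=\left(\frac{\rho d+1}{\rho+d}\right)^2.$$
This is nondecreasing in $\rho$, and $\rho\le d(\psi_{ts})d(\psi_{t\star})$. Hence $\Delta\le\Delta_1$.

For equality, take the symmetric binary potential with entries $\rho^2$ and $1$. Take $M_{ts}=(v,1-v)$ for a maximizing $v$, and choose $E^i_{ts}$ so that $\hat Q(A)-v$ equals the minimum in the definition of $\Delta$. ∎

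### Proof of Theorem 4

The following lemma controls the normalization.

**Lemma 11.** If $f\ge\delta>0$ is a density and $p>1$, then
$$\log\|f\|_p-\langle\log f\rangle\le L(\delta)R_p(f).$$

*Proof.* The function $\omega(u)=1/(1-e^{-u})-1/u$ is increasing on $(0,\infty)$, because
$$\omega'(u)=\frac1{u^2}-\frac1{4\sinh^2(u/2)}>0.$$
The derivative of $\log L(e^{-u})$ is $1-\omega(u)$. Thus $\log L(e^{-u})$ is concave and vanishes at zero, so it is subadditive:
$$L(yz)\le L(y)L(z)\qquad(0<y,z\le1).\tag{6}$$

Put $a=1/p$ and $\varphi(y)=1-y+a(y^p-1)\ge0$. We claim that, for $0<z\le1$,
$$y-1-\log y\le\left(\frac{L(z)}{1-a}-1\right)\varphi(y)\qquad(y\ge z).\tag{7}$$

For $y\ge1$, the functions $y-1-\log y$ and $\varphi(y)/(p-1)$ vanish with their first derivatives at one. Their second derivatives satisfy $y^{-2}\le y^{p-2}$. Since $L(z)\ge1$, this proves (7).

For $y=e^{-u}<1$, it suffices to take $z=y$, because $L$ is decreasing. Write $w_1=1-y$ and $w_p=1-y^p$. Then (7) reads
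$$u-w_1\le\left(\frac{u}{(1-a)w_1}-1\right)(w_1-aw_p).$$
This simplifies to $1/w_1-1/u\le1/w_p-a/u$, which is $\omega(u)\le\omega(pu)$.

Now let $\mu=\|f\|_p\ge1$. Average (7) with $y=f/\mu$ and $z=\delta/\mu$. Since $\langle y^p\rangle=1$ and $\langle y\rangle=1/\mu$, we obtain from (6)
$$\log\mu-\langle\log f\rangle\le\frac{L(\delta/\mu)}{1-a}\left(1-\frac1\mu\right)\le\frac{L(\delta)}{1-a}\log\mu=L(\delta)R_p(f).\qquad∎$$

Let $I$ be a nonempty subset of $\Gamma_t$, let $\sigma=\sum_{u\in I}a_{ut}$, and let $F=\prod_{u\in I}\bar e^{\,i}_{ut}$. Hölder's and Jensen's inequalities give
$$\|F\|_{1/\sigma}\le\prod_{u\in I}\|\bar e^{\,i}_{ut}\|_{1/a_{ut}},\qquad\log\langle F\rangle\ge\sum_{u\in I}\langle\log\bar e^{\,i}_{ut}\rangle.$$
For $i\ge1$ we have $\bar e^{\,i}_{ut}\ge\delta_{ut}$. Lemma 11 then yields
$$R_{1/\sigma}(F)\le\frac1{1-\sigma}\sum_{u\in I}L_{ut}R^i_{ut}.\tag{8}$$
For $I=\Gamma_t$ we have $\bar F=\hat B^i_t/B_t$, so (8) gives the second bound in (5).

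Next take $I=\Gamma_t\setminus s$. The assumption $\sigma_t<1$ gives $1+\theta_{ts}<1/\sigma_{ts}$. Hence
$$H(\bar E^i_{ts})\le R_{1+\theta_{ts}}(E^i_{ts})\le X^i_{ts},\tag{9}$$
which also holds trivially if $I$ is empty. The exponent conjugate to $1+\theta_{ts}$ is $1/a_{ts}$. By (1), duality and Definition 1,
$$(1-a_{ts})R^{i+1}_{ts}=\log\|P_{ts}\bar E^i_{ts}\|_{1/a_{ts}}\le c_{ts}(\theta_{ts})+a_{ts}R_{1+\theta_{ts}}(E^i_{ts}).$$
Together with (9), this proves (4).

Finally, $Q=B_t\sum_{x_s}m_{ts}(x_s)k_{ts}(\cdot,x_s)\le(1+\epsilon_{ts})B_t$. Normalizing $Q\bar E^i_{ts}$ to $\hat Q$ changes it in $\ell_1$ by at most $\mathbf E_Q|\bar E^i_{ts}-1|$. Therefore
$$\tau^i_{ts}\le\mathbf E_Q|\bar E^i_{ts}-1|\le(1+\epsilon_{ts})\|\bar E^i_{ts}-1\|_1.$$
Pinsker's inequality and (9) give the first bound in (5). ∎

### Proof of Theorem 8

The hypothesis gives $\epsilon_{ts}\le\frac14$. Put
$$F^i_s=\hat B^i_s/B_s,\qquad r^i_s=\|F^i_s-1\|_1,\qquad r^i_{ts}=\|\bar E^i_{ts}-1\|_1,\qquad z^i_{ts}=\bar e^{\,i}_{ts}-1,$$
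$$\mathcal H_i=\sum_sH(F^i_s),\qquad\mathcal S_i=\sum_sS(F^i_s),\qquad V_i^2=\sum_s(r^i_s)^2,\qquad U_i^2=\sum_{ts}\epsilon_{ts}^2(r^i_{ts})^2.$$
The last sum is over directed edges. Pinsker's inequality in the two directions gives
$$\mathcal S_i\ge\mathcal H_i+\tfrac12V_i^2\ge V_i^2.\tag{10}$$
By (1), $\|z^{i+1}_{ts}\|_\infty\le\epsilon_{ts}\min\{1,r^i_{ts}\}$. Thus $\sum_{ts}\|z^{i+1}_{ts}\|_\infty^2\le U_i^2$, and it suffices to control $U_i$.

*Two recursions.* Let $i\ge1$. The density $F^i_t$ is the normalization of $\bar E^i_{ts}(1+z^i_{st})$. The normalizer is at least $\frac34$, and the mean absolute deviation of $z^i_{st}$ under any law is at most $\|z^i_{st}\|_\infty$. Hence
$$\|F^i_t-\bar E^i_{ts}\|_1\le\tfrac43\epsilon_{ts}r^{i-1}_{st}.\tag{11}$$
The triangle inequality now gives
$$U_i\le\sqrt\eta\,V_i+\tfrac13U_{i-1}.\tag{12}$$

Because $F^{i+1}_s-1$ has mean zero, the normalizer drops out of
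$$S(F^{i+1}_s)=\sum_{t\in\Gamma_s}\big\langle(F^{i+1}_s-1)\log(1+z^{i+1}_{ts})\big\rangle.$$
For $|z|\le\frac14$ we have $0\le z-\log(1+z)\le\frac23z^2$. Also, the negative part of $F^{i+1}_s-1$ has mean $r^{i+1}_s/2$. The term indexed by $t$ is therefore at most
$$\mathrm{Cov}(F^{i+1}_s,\bar E^i_{ts})+\tfrac13\epsilon_{ts}^2r^{i+1}_sr^i_{ts}.$$
By (11), replacing $\bar E^i_{ts}$ with $F^i_t$ costs at most $\frac43\epsilon_{ts}^2r^{i+1}_sr^{i-1}_{st}$. Summing and using the Cauchy–Schwarz inequality,
$$\mathcal S_{i+1}\le\sum_s\sum_{t\in\Gamma_s}\mathrm{Cov}(F^{i+1}_s,F^i_t)+\sqrt\eta\,V_{i+1}\left(\tfrac13U_i+\tfrac43U_{i-1}\right).\tag{13}$$

*Part (a).* The covariance sum in (13) is at most $\kappa(\mathcal H_{i+1}+\mathcal H_i)$. Since $\sqrt\eta\le\frac14$, the last term is at most $\frac14V_{i+1}^2+\frac1{72}U_i^2+\frac29U_{i-1}^2$. Also, (12) gives $2U_{i+1}^2\le\frac14V_{i+1}^2+\frac49U_i^2$. With (10), these imply
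$$(1-\kappa)\mathcal H_{i+1}+2U_{i+1}^2\le\kappa\mathcal H_i+\tfrac12U_i^2+\tfrac14U_{i-1}^2.$$
Thus $Y_i=(1-\kappa)\mathcal H_i+2U_i^2+\frac12U_{i-1}^2$ satisfies
$$Y_{i+1}\le\kappa\mathcal H_i+U_i^2+\tfrac14U_{i-1}^2.$$
For $\kappa\le\frac12$, the right side is at most $Y_i-U_i^2$, so $U_i\to0$. It is also at most $\lambda Y_i$, which gives the rate.

*Part (b).* Form the bipartite double cover of $\mathbb G$. It has nodes $(s,0)$ and $(s,1)$, and an edge joining $(s,0)$ to $(t,1)$ for each ordered pair of neighbors. Copy the potentials and the fixed point to this cover.

We have $\psi_{ts}\propto k_{ts}m_{ts}m_{st}$ and $\psi_s\propto B_s/\prod_tm_{ts}$. On locally consistent marginals $Q$, the Bethe free energy of the cover is therefore, up to a constant,
$$\mathcal F(Q)=\sum_v\mathrm{KL}(Q_v\|B_v)-\sum_{vw}\mathbf E_{Q_{vw}}\log\frac{k_{vw}Q_vQ_w}{Q_{vw}}.$$
It vanishes at the reference beliefs.

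Choose densities whose ratio in the definition of $\kappa$ exceeds $1+3\eta$. Give $(s,0)$ the marginal $f_sB_s$ and $(t,1)$ the marginal $g_tB_t$. On the edge $vw$ joining them, put $Q_{vw}=Q_vQ_w(k_{ts}-h)$, where
$$h=(P_{ts}g_t-1)(x_s)+(P_{st}f_s-1)(x_t)-\mathrm{Cov}(f_s,g_t).$$
Summing over either variable shows that the marginals are correct. Since $|h|\le3\epsilon_{ts}$, the entries are nonnegative.

Under $Q_vQ_w$, the first two terms of $h$ are independent, and each has mean $\mathrm{Cov}(f_s,g_t)$. Hence $\mathbf Eh=\mathrm{Cov}(f_s,g_t)$ and
$$\mathbf Eh^2\le\epsilon_{ts}^2\big(\|f_s-1\|_1^2+\|g_t-1\|_1^2\big)\le2\epsilon_{ts}^2\big(H(f_s)+H(g_t)\big).$$
Using $(k-h)\log\frac{k}{k-h}\ge h-h^2/k$ and $k\ge\frac34$, we find
$$\mathcal F(Q)\le\left(1+\tfrac83\eta\right)\sum_s\big(H(f_s)+H(g_s)\big)-\sum_s\sum_{t\in\Gamma_s}\mathrm{Cov}(f_s,g_t)<0.$$

For positive potentials, every minimizer of the Bethe free energy is interior and consists of the beliefs of an LBP fixed point (Yedidia et al., 2005). The cover therefore has a fixed point other than the copy of $m$. Its messages from layer $0$ to layer $1$, and those from layer $1$ to layer $0$, form two message configurations on $\mathbb G$. The synchronous update exchanges them, and they are not both equal to $m$.

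*Part (c).* The sequence $\mathcal S_i$ is bounded, since $\frac34\le\bar e^{\,i}_{ts}\le\frac54$ for $i\ge1$. Let $\mathcal S$ be its upper limit. By (10) and (12), $\limsup U_i\le\frac32\sqrt{\eta\mathcal S}$. Then (13) gives $\mathcal S\le(2\kappa'+\frac52\eta)\mathcal S$. Thus $\mathcal S=0$ and $U_i\to0$.

For the last assertion, write $\square k=k(x,y)+k(x',y')-k(x,y')-k(x',y)$. Splitting $f-1$ and $g-1$ into positive and negative parts gives
$$\mathrm{Cov}(f,g)\le\tfrac14\max|\square k|\;\|f-1\|_1\|g-1\|_1.$$
We have $\frac14\max|\square\log k|=\operatorname{artanh}N$ and $0\le k-1-\log k\le\frac23\epsilon^2$. Moreover $N\le\epsilon\le\frac14$, so $\operatorname{artanh}N\le N+\epsilon^2/6$. Thus $\frac14\max|\square k|\le N+\epsilon^2/2$.

Since $S(f)\ge\|f-1\|_1^2$, it follows that $2\kappa'$ is at most the largest eigenvalue of $(N_{ts})$ plus $\eta/2$. ∎

### Proof of Theorem 10

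*Part (a).* It suffices to construct such models with $\min k\to\delta$. Since $L$ is continuous, the construction can then be applied to a slightly larger $\delta$.

**The model.** Let $n=2^j\ge4$ and $\mu=(n-\delta)/(n-1)$. Put
$$G_n=\left(1+\frac1n\right)\log\mu+\frac1n\log\frac1\delta.$$
As $n\to\infty$, we have $n\log\mu\to1-\delta$, so $G_n/\log\mu\to1+L(\delta)$. We can therefore fix $n$ and $K>\mu$ such that
$$\gamma G_n>\log K.\tag{14}$$

There are $n$ *common* labels, identified with $\mathbb F_2^j$. There are $2^n$ *rare* labels, identified with the vertices of the cube whose coordinates are indexed by $\mathbb F_2^j$. The color of a cube vertex is the sum of the indices of its nonzero coordinates. Every vertex has exactly one neighbor of each color, and distinct vertices have distinct neighborhoods.

Define a symmetric matrix $k_0$ as follows.

- Between two common labels, it equals $1$.
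- Between a rare label and a common label, it equals $\delta$ if the common label is the color of the rare one, and $\mu$ otherwise.
- Between two rare labels, it equals $\mu^2$ if they are adjacent in the cube, and $1$ otherwise.

Every row of $k_0$ averages to one over the common labels.

Let $D\to\infty$ through multiples of $n$, and put $\theta=\gamma/D$ and $\varepsilon=K^{-1/\theta}$. Let $\pi$ give mass $\varepsilon$ to each rare label and share the rest equally among the common labels. Subtract the row and column $\pi$-means of $k_0-1$, and add back its overall mean. This produces a symmetric matrix $k=k_0+O(\varepsilon)$ whose rows have $\pi$-mean one.

Use $k$ as the pairwise potential and $\pi$ as the node potential. Constant messages are then a fixed point, with belief $\pi$ and kernel $k$.

**The strength is at most $\theta$ for large $D$.** Suppose instead that $c(\theta)>0$ along a subsequence. Let $f,g$ be maximizing densities, and let $u,v$ be the masses that $f\pi,g\pi$ give to the rare labels. The number of labels is fixed, so
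$$\|f\|_{1+\theta}^{1+\theta}=\sum_x(f\pi)(x)^{1+\theta}\,\pi(x)^{-\theta}=1+(K-1)u+o(1),$$
and similarly for $g$. The entries of $k_0$ give
$$\mathbf E[fg]\le\big(1+(\mu-1)u\big)\big(1+(\mu-1)v\big)+o(1).$$
Since $K>\mu$ and $c(\theta)>0$, we must have $u,v\to0$. It follows that $Pg\le\mu+o(1)$ everywhere.

By (3), $f=(Pg)^{1/\theta}/Z$, where $Z\ge1$ by Jensen's inequality. Hence
$$u\le2^n\left(\frac{\mu+o(1)}K\right)^{1/\theta}=o(\theta^2),$$
and likewise $v=o(\theta^2)$.

On common labels we now have $Pg=1+O(v+\varepsilon)=1+o(\theta^2)$, so $f=(1+o(\theta))/Z$ there. These labels carry mass $1-u$ under $f\pi$. Thus $Z=1+o(\theta)$ and $\|f-1\|_1=o(\theta)$. The same holds for $g$. Therefore $Pf$ and $Pg$ equal $1+o(\theta)$ at every label.

On this range, $y\mapsto y^{1/\theta}$ is $(2/\theta)$-Lipschitz. Also, $k-1$ has norm $O(\sqrt\varepsilon)$ in $L^2(\pi\otimes\pi)$. The standard deviations under $\pi$ consequently satisfy
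$$\mathrm{sd}(f)\le\frac2\theta\,\mathrm{sd}(Pg)\le O(\sqrt\varepsilon/\theta)\,\mathrm{sd}(g),$$
and the same holds with $f$ and $g$ exchanged. Since $\sqrt\varepsilon/\theta\to0$, both functions are constant, a contradiction. Thus $(D-1)\theta^*\le\gamma$.

**LBP does not converge to the reference.** Replace each cube vertex by $D/n$ nodes of that type, and join all nodes of adjacent types. The resulting graph is $D$-regular. Write $v(t)$ for the type of node $t$.

Suppose that every distribution $\bar E^i_{ts}\pi$ gives mass at least $1-\xi$ to the label $v(t)$. By (1),
$$\log\bar e^{\,i+1}_{ts}(x)=\log k_0(v(t),x)+O(\xi+\varepsilon),\tag{15}$$
with constants depending only on $n$ and $\delta$. Up to $O(\xi)+o(1)$, the quantity $D^{-1}\log\big(\pi(x)\prod_{u\in\Gamma_t\setminus s}\bar e^{\,i+1}_{ut}(x)\big)$ is then

- equal to $2\log\mu-\gamma^{-1}\log K$ at $x=v(t)$;
- at most $(2-2/n)\log\mu-\gamma^{-1}\log K$ at every other rare label;
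- equal to $\big((n-1)\log\mu+\log\delta\big)/n=2\log\mu-G_n$ at every common label.

By (14), the first value is strictly the largest. For a fixed small $\xi$ and all large $D$, the supposed property is therefore preserved.

The initial errors $k(v(t),\cdot)$ satisfy estimate (15), so with this initialization the property holds at every iteration. At the reference fixed point, the mass of $v(t)$ is only $\varepsilon$.

*Part (b).* On a $D$-regular graph, take labels $\{0,1\}$, node potential $(1-\varepsilon,\varepsilon)$ with $\varepsilon<\frac12$, and pairwise potential
$$k(x,y)=1+\frac{2\gamma\Lambda}{D}(x-\varepsilon)(y-\varepsilon),\qquad\Lambda=\log\frac{1-\varepsilon}{\varepsilon}.$$
For large $D$ this is positive, and constant messages are a fixed point.

If $fB$ and $gB$ give masses $u$ and $v$ to the label $1$, then $\mathrm{Cov}(f,g)=2\gamma\Lambda(u-\varepsilon)(v-\varepsilon)/D$. The refined Pinsker inequality of Ordentlich and Weinberger (2005) states that
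$$H(f)\ge\frac{\Lambda}{1-2\varepsilon}(u-\varepsilon)^2.$$
Hence $\kappa\le\gamma$. Also $\eta\to0$ as $D\to\infty$ with $\varepsilon$ fixed.

If all the distributions $\bar E_{ts}B_t$ give mass $u$ to the label $1$, their next log-odds are
$$\Lambda\big(2\gamma(u-\varepsilon)-1\big)+O(1/D).$$
Fix $u_0\in(1/(2\gamma),1)$. For small $\varepsilon$, and then large $D$, the interval $[u_0,1)$ is invariant. It does not contain the reference value $\varepsilon$.

*Part (c).* On a $D$-regular graph, take spins $\pm1$, constant node potentials, and $\psi=1+x_tx_s/D$. Then $(D-1)N=1-1/D<1$, so LBP is globally convergent by (1) and (2). We have $\eta=1/D$, and $\theta^*=1/D$ by the Bonami–Beckner theorem. Finally, the densities $f_s=g_s=1+ux_s$ with $u\to0$ give $\kappa\ge1$. ∎
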